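\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem*{lemma}{Lemma}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Ad}{\operatorname{Ad}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cV}{\mathcal V}
\newcommand{\cG}{\mathcal G}
\newcommand{\cS}{\mathcal S}
\newcommand{\cM}{\mathcal M}

\begin{document}

\begin{center}
{\large\bf A CONVERSE THEOREM AND A SHARP LOWER BOUND FOR WIDE CORRELATORS IN TIME DEPENDENT GAUSSIAN ORTHOGONAL AND SYMPLECTIC ENSEMBLES}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We ask how much of a time dependent random matrix is fixed by its wide correlators. We consider all centered Gaussian processes which are GOE, or GSE, at each time. If the two level and three level correlators have the large $N$ limits found by Itoi and Sakamoto, the process is asymptotically theirs, in normalized mean square and up to a rotating frame. For an infinitely divisible time factor $e^{-u(t)}$, the two level correlator alone suffices if and only if $u$ is quadratic. When the two level correlator is prescribed exactly at finite $N$, the wide three level correlator has one free coefficient, a squared Wilson loop. The known formula gives its largest value. We prove a lower bound, which is sharp at large $N$ for processes defined at three times.
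\end{abstract}

\paragraph{Introduction}
Since the work of Br\'ezin and Zee \cite{BZ}, wide connected correlators have been known to ignore many details of an ensemble. Itoi and Sakamoto \cite{IS}, following Verbaarschot, Weidenm\"uller and Zirnbauer \cite{VWZ}, obtained the two level and three level correlators of the Gaussian orthogonal (GOE) and symplectic (GSE) ensembles with a general time factor $K(t)=e^{-u(t)}$. In their model the independent matrix elements evolve independently. We call it the standard process. Central limit theorems with this two level correlator were proved by Borodin \cite{Bo} for evolving Wigner matrices and their submatrices, and by Diaz, Jaramillo and Pardo \cite{DJP} for GOE processes with general covariance. Block Gaussian matrices are treated in \cite{DMB}. These works start from a model and compute its correlators.

This letter goes in the opposite direction. We allow every centered Gaussian process which is GOE (or GSE) at each time, with arbitrary correlations between different times, and prove the following.
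\begin{itemize}
\item Any such process obeying both formulas of \cite{IS} is asymptotically standard, in normalized mean square and up to a time dependent change of basis (Theorem 1).
\item Suppose that the two level correlator is exactly the standard one at finite $N$. Then one term of the three level formula acquires a factor $w\le1$, and the others are unchanged (Theorem 2). We bound $w$ from below, and find all its possible limits for processes defined at three times (Theorem 3).
\item For infinitely divisible $K$, the three level formula can be omitted from the first statement if and only if $u(t)=ct^2$ (Theorems 4 and 5). In particular it is needed for the basic example $u(t)=m|t|$ of \cite{IS}.
\end{itemize}

Two ideas come from elsewhere. That a triple correlation detects a phase which pair correlations miss is familiar from intensity interferometry \cite{Ga} and from Bargmann's invariants \cite{Ba}. Our rigidity lemma for $u=ct^2$ is an operator version of a consequence of Cram\'er's theorem \cite{Cr}: a characteristic function with Gaussian modulus is Gaussian. Its proof uses Hardy's argument \cite{Ha}, which is applied to positive, positive definite scalar functions in \cite[Proposition 4.1]{JMR}.

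\paragraph{Gaussian orthogonal ensemble}
Let $N\ge3$. Let $\cA$ be the algebra of real $N\times N$ matrices, $\cV$ its Hermitian part and $\cG$ its unitary group $O(N)$. We carry three symbols $d=N$, $\epsilon=1$, $r=1$, whose values will change for the GSE. Put
\[
v=2/d,\qquad D=\dim\cV=d(d+\epsilon)/2,\qquad \tr=d^{-1}\Tr .
\]
The inner product on $\cV$ is $(A,B)=\Tr AB$. For operators on $\cV$, let $\tau$ be the trace divided by $D$, and let $\|C\|_\tau^2=\tau(C^*C)$. A norm without subscript is the operator norm. For $A\in\cA$ we write $\Ad A$ for the operator $\xi\mapsto A\xi A^*$ on $\cV$.

A \emph{process} is a centered Gaussian family $H(t)\in\cV$ with
\begin{equation}
\langle (A,H(s))\,(B,H(t))\rangle=v\,(A,C_{st}B),\qquad C_{tt}=I .
\end{equation}
Time runs over $\mathbb R$ unless stated otherwise. The $C_{st}$ are contractions, and $C_{ts}=C_{st}^*$. We fix a continuous positive definite function $K=e^{-u}>0$ with $u(0)=0$, $u\not\equiv0$. The standard process has $C_{st}=K(s-t)I$. For times $t_1,t_2,\dots$ we abbreviate $C_{t_at_b}$ to $C_{ab}$ and $K(t_a-t_b)$ to $K_{ab}$.

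The $n$ level correlator is $G_n=\langle\prod_{a=1}^n\tr(z_a-H(t_a))^{-1}\rangle_c$. We regard it as a series in the $1/z_a$, whose coefficients are given by the cumulants of $p_k(t)=\Tr H(t)^k$. Limits are taken coefficient by coefficient. Put
\[
G(z)=\tfrac12\bigl(z-\sqrt{z^2-4}\bigr),\qquad X_{ab}=K_{ab}G(z_a)G(z_b),\qquad Y_{ab}=\frac{X_{ab}}{1-X_{ab}},
\]
\begin{equation}
F_w=w\,Y_{12}Y_{23}Y_{31}+\frac{Y_{31}Y_{12}}{1-X_{11}}+\frac{Y_{12}Y_{23}}{1-X_{22}}+\frac{Y_{23}Y_{31}}{1-X_{33}} .\label{F}
\end{equation}
The results of \cite{IS}, with $\sigma^2=2$ there, state that the standard process satisfies
\begin{align}
d^2G_2&\to-2\,\partial_{z_1}\partial_{z_2}\log(1-X_{12}),\tag{W2}\\
d^4G_3&\to-4\,\partial_{z_1}\partial_{z_2}\partial_{z_3}F_1\tag{W3}
\end{align}
as $N\to\infty$, for all fixed times, distinct or not. We use (W2) and (W3) as conditions on a sequence of processes. A single process satisfies condition (E2) if its $G_2$ equals the standard one exactly, at all pairs of times.

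A change of basis $H(t)\to R_tH(t)R_t^{-1}$ affects no correlator. We therefore call a sequence of processes \emph{asymptotically standard} if there are $R_t\in\cG$, depending on $N$, such that
\begin{equation}
\|C_{st}-K(s-t)\Ad(R_sR_t^{-1})\|_\tau\to0\qquad\text{for all }s,t .\label{AS}
\end{equation}
At finitely many times such a process can be coupled to a standard process $H^0$ so that
\[
\bigl\langle\tr\bigl(H(t_a)-R_{t_a}H^0(t_a)R_{t_a}^{-1}\bigr)^2\bigr\rangle\to0 .
\]
To see this, apply the square roots of the two covariance matrices to the same white noise, and use $\Tr(\Sigma^{1/2}-\Sigma'^{1/2})^2\le\Tr|\Sigma-\Sigma'|$ \cite{PS}.

We need a few identities. An orthonormal basis $E_\alpha$ of $\cV$ satisfies
\begin{equation}
\sum_\alpha E_\alpha BE_\alpha=\tfrac12(\Tr B+\epsilon B^*),\qquad B\in\cA .\label{comp}
\end{equation}
Consequently
\begin{equation}
\tau(\Ad B)=\frac{(\Tr B)^2+\epsilon\Tr B^2}{d(d+\epsilon)}=(\tr B)^2+O(\|B\|^2/d).\label{trAd}
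\end{equation}
The Laplacian of $\cV$ gives $\Delta p_3=3(d+\epsilon)p_1$ and $\Delta p_4=(4d+6\epsilon)p_2+2p_1^2$. Hence the normal ordered traces, in which self-contractions are removed, are
\begin{equation}
q_3=p_3-3(1+\epsilon/d)p_1,\qquad q_4=p_4-(4+6\epsilon/d)p_2-vp_1^2+\text{const}.\label{wick}
\end{equation}
Finally, Wick's theorem gives
\begin{align}
\langle p_2(s)p_2(t)\rangle_c&=2v^2D\,\|C_{st}\|_\tau^2,\label{p22}\\
\langle p_2(t_1)p_2(t_2)p_2(t_3)\rangle_c&=8v^3D\,\tau(C_{12}C_{23}C_{31}).\label{p222}
\end{align}

We first extract the information in the two level correlator. Whenever a pair $s,t$ is fixed, we write $H=H(s)$, $H'=H(t)$, $C=C_{st}$ and $k=K(s-t)$.

\begin{proposition}
Under {\rm(W2)}, for each pair $s,t$ there are $A\in\cA$ with $\tr A^*A=1$ and $\|A\|=O(1)$ such that $\|C-k\Ad A\|_\tau\to0$.
\end{proposition}

\begin{proof}
The ladder operator $\cS A=\langle HAH'\rangle$ is self-adjoint on $\cA$ for the real inner product $\tr A^*B$. Let $\mu_i$ be its eigenvalues and $A_i$ orthonormal eigenvectors. The map $A\mapsto PAQ$ has trace $\Tr P\Tr Q$. So, with independent copies $(H_j,H_j')$ of the pair,
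\[
\sum_i\mu_i^n=\langle\Tr(H_1\cdots H_n)\Tr(H_n'\cdots H_1')\rangle .
\]
The trace of a product of two or three elements of $\cV$ is symmetric in its factors. Therefore
\[
\langle p_2(s)p_2(t)\rangle_c=2\sum\mu_i^2,\qquad\langle q_3(s)q_3(t)\rangle=6\sum\mu_i^3 .
\]
The standard process has $\cS A=k(\tr A+\epsilon A^*/d)$, with one eigenvalue $k(1+\epsilon/d)$ and $d^2-1$ eigenvalues $\pm k/d$. Thus (W2), (\ref{wick}) and (\ref{p22}) give
\begin{equation}
\sum\mu_i^2\to2k^2,\qquad\sum\mu_i^3\to k^3,\qquad\|C\|_\tau\to k .\label{mom}
\end{equation}

For unit vectors $x,y\in\mathbb C^d$, Bessel's inequality gives $\langle|x^*Hy|^2\rangle\le v$, and likewise for $H'$. Inserting the singular value decomposition of $A$, we get $\|\cS A\|\le v\Tr|A|=2\tr|A|$. Hence $|\mu_i|\,\|A_i\|\le2$.

Fix $\delta>0$. Boundedly many indices have $|\mu_i|\ge\delta$. For these, (\ref{trAd}) shows that
\[
\tau\bigl((\Ad A_i)^*\Ad A_j\bigr)=\delta_{ij}+o(1).
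\]
Evaluating $\langle\Tr HA_iH'A_i^*\rangle$ in two ways gives $\tau(C^*\Ad A_i)=\mu_i\,d/(d+\epsilon)$. Bessel's inequality now yields $\sum_{|\mu_i|\ge\delta}\mu_i^2\le k^2+o(1)$. If $\mu_1$ is the largest eigenvalue, then
\[
k^3+o(1)=\sum\mu_i^3\le\mu_1k^2+2\delta k^2+o(1).
\]
As $\delta$ is arbitrary, $\liminf\mu_1\ge k$. Hence $\|A_1\|=O(1)$, and the nonnegative quantity $\|C-k\Ad A_1\|_\tau^2=2k(k-\mu_1)+o(1)$ tends to zero.
\end{proof}

The matrix $A$ need not be close to $\cG$. Two GOE matrices which share a principal block of relative size $k$, and are otherwise independent, obey (W2) by \cite{Bo}. For them $A$ is a multiple of a projection. The exact condition excludes this.

\begin{proposition}
A process satisfies {\rm(E2)} if and only if
\begin{equation}
C_{st}=K(s-t)\Ad U_{st},\qquad U_{st}=U_{ts}^{-1}\in\cG,\quad U_{tt}=1 .\label{link}
\end{equation}
\end{proposition}

\begin{proof}
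Under (\ref{link}) the pair $(H,U_{st}H'U_{st}^{-1})$ is standard, which gives (E2).

Conversely, assume (E2) and put $\Phi=C/k$. Equation (\ref{p22}) gives $\|\Phi\|_\tau=1$, and the covariance of $p_1(s)$ and $p_1(t)$ gives $(1,\Phi1)=d$. Since $\langle p_2(s)q_4(t)\rangle=0$, equation (\ref{wick}) shows that the covariance of $p_2(s)$ and $p_1(t)^2$ is also standard. It equals $2v^2(C1,C1)$, so $(\Phi1,\Phi1)=d$. Thus $\Phi1=1$. Exchanging $s$ and $t$ gives $\Phi^*1=1$.

Let $P,Q$ range over the minimal projections in $\cV$, which have trace $r$. Put
\[
M=\max_{P,Q}\,[(P,H)-(Q,H')].
\]
The largest variance of the bracket is $\kappa=2v\,(r-\min(P,CQ))$. For $a>0$, Gaussian concentration gives
\[
a^2\kappa/2\le\log\langle e^{aM}\rangle\le a\langle M\rangle+a^2\kappa/2 .
\]
Also $e^{aM}\le\Tr e^{arH}\,\Tr e^{-arH'}\le d^2e^{aM}$, and the average of the middle term is fixed by (E2). Letting $a\to\infty$ shows that $\kappa$ has its standard value. Hence $(P,\Phi Q)\ge0$ for all $P,Q$.

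Take spectral decompositions $\xi=\sum x_jQ_j$ and $\Phi\xi=\sum y_iP_i$ into minimal projections. The matrix $\pi_{ij}=(P_i,\Phi Q_j)/r$ is doubly stochastic and $y=\pi x$, so
\[
\sum x_j^2-\sum y_i^2=\sum\pi_{ij}(y_i-x_j)^2\ge0 .
\]
Thus $\Phi$ is a contraction. Since $\|\Phi\|_\tau=1$, it is orthogonal, and $y_i=x_j$ whenever $\pi_{ij}>0$. It follows that $\Tr(\Phi\xi)^3=\Tr\xi^3$. Differentiation gives $\Phi(\xi^2)=(\Phi\xi)^2$.

For $N\ge3$, a linear bijection of $\cV$ preserving squares extends to an automorphism of the algebra $\cA$ \cite{JR}. By the Skolem--Noether theorem this is conjugation by some $U\in\cA$. As it preserves $\cV$, the matrix $U^*U$ commutes with $\cV$ and is a scalar. So we can take $U\in\cG$.
\end{proof}

\paragraph{Gaussian symplectic ensemble}
Now take $d=2N$, $\epsilon=-1$, $r=2$, which corresponds to $\sigma^2=1/2$ in \cite{IS}. Let $J$ be the standard symplectic matrix. The quaternion matrices form the real algebra
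\[
\cA=\{B\in M_d(\mathbb C):B^*=JB^TJ^{-1}\}.
\]
Again $\cV$ is its Hermitian part, and $\cG=Sp(N)$. The orthogonal projection of $M_d(\mathbb C)$ onto the complex span of $\cV$ is $B\mapsto\frac12(B+JB^TJ^{-1})$. Hence
\begin{equation}
\sum_\alpha(E_\alpha)_{ij}(E_\alpha)_{kl}=\tfrac12(\delta_{il}\delta_{jk}+J_{ik}J_{jl}).\label{prop}
\end{equation}
The two terms are the untwisted and twisted propagators. The GOE is the case $J=1$. Since $J^2=\epsilon$, equation (\ref{prop}) implies (\ref{comp}).

The other ingredients used above also hold. The trace is real on $\cA$, so the trace of a product of three elements of $\cV$ is symmetric. The algebra $\cA$ is central simple with complexification $M_d(\mathbb C)$. It admits spectral and polar decompositions, and its minimal projections have trace $2$. The extension theorem of \cite{JR} covers quaternion matrices with $N\ge3$. Thus Propositions 1 and 2 hold for the GSE with the same proofs. Everything below applies to both ensembles.

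\paragraph{Three level correlator}
The two level formula leaves open whether the matrices $A$ are nearly unitary, and whether they come from a single choice of frames $R_t$. The three level formula settles both points.

\begin{theorem}
A sequence of processes satisfying {\rm(W2)} and {\rm(W3)} is asymptotically standard.
\end{theorem}

\begin{proof}
Fix $s,t$, take $A$ from Proposition 1, and put $B=A^*A$ and $Z=CH'$. In the following average every leg of $q_4$ is contracted with an $H'$, so Wick's theorem gives
\[
d\,\langle q_4(s)p_2(t)p_2(t)\rangle_c=32\,\langle\tr Z^4\rangle .
\]
The term $vp_1^2$ of (\ref{wick}) contributes at most $8v^4d^2=O(d^{-2})$ to the left side in absolute value. The other terms are fixed in the limit by (W3). Hence $\langle\tr Z^4\rangle$ tends to its standard limit $2k^4$.

Let $Z_0=kAH'A^*$. By Proposition 1, $\langle\tr(Z-Z_0)^2\rangle\to0$ and $\langle\tr Z_0^6\rangle=O(1)$. Convexity gives $\tr Z^4\ge\tr Z_0^4+4\tr Z_0^3(Z-Z_0)$, and the last term has average $o(1)$. The two planar pairings give
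\[
\langle\tr Z_0^4\rangle=k^4\langle\tr(BH')^4\rangle=2k^4(\tr B)^2\tr B^2+O(1/d).
\]
Thus $\limsup\tr B^2\le1$. Since $\tr B=1$, we obtain the first of the relations
\begin{equation}
\tr(A^*A)^2\to1,\qquad\tau(C_{12}C_{23}C_{31})\to K_{12}K_{23}K_{31}.\label{two}
\end{equation}
The second follows, for all triples of times, from (W3) and (\ref{p222}).

It remains to deduce (\ref{AS}) from Proposition 1 and (\ref{two}). Write $A=U_{st}|A|$ with $U_{st}\in\cG$. Then $\tr(|A|-1)^2\le\tr(B-1)^2\to0$. By (\ref{trAd}),
\[
\|\Ad A-\Ad U_{st}\|_\tau^2=2-2(\tr|A|)^2+o(1)\to0 .
\]
So $C_{st}/K(s-t)$ is close to the orthogonal operator $O_{st}=\Ad U_{st}$. The second relation in (\ref{two}) gives $\tau(O_{s0}^{-1}O_{st}O_{t0})\to1$, that is, $\|O_{st}-O_{s0}O_{t0}^{-1}\|_\tau\to0$. Take $R_t=U_{t0}$.
\end{proof}

We next ask how far the three level correlator can move when the two level correlator is exactly standard. With the matrices of (\ref{link}), define
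\begin{equation}
w=w(t_1,t_2,t_3)=(\tr U_{12}U_{23}U_{31})^2\in[0,1].
\end{equation}
This does not depend on the frames or on the signs of the $U_{ab}$.

\begin{theorem}
Under {\rm(E2)}, coefficient by coefficient,
\begin{equation}
d^4G_3=-4\,\partial_{z_1}\partial_{z_2}\partial_{z_3}F_w+O(1/d).\label{G3}
\end{equation}
For every $n\ge3$, each coefficient of $d^{2n-2}G_n$ differs from its standard value by $O(\max(1-w))$, where the maximum is over triples of its times. The constants depend only on $n$ and on the coefficient considered.
\end{theorem}

\begin{proof}
For the standard process, a connected diagram with $n$ vertices and Euler characteristic $\chi$ contributes $\pm d^{\chi-n}\prod K_{ab}$ to $\langle\prod p_{k_a}(t_a)\rangle_c$. The product runs over the propagators, and the sign is positive for orientable diagrams \cite{MW}.

Now $(U\xi U^{-1})J=U(\xi J)U^T$, and $U$ preserves the bilinear form with which neighboring indices are contracted. So (\ref{link}) inserts $U_{ab}$ on each of the two strands from vertex $b$ to vertex $a$, and $U_{ab}^{-1}=U_{ba}$ when a strand is read backwards. Each face therefore multiplies the diagram by the normalized trace of the ordered product of the $U_{ab}$ around it. These factors lie in $[-1,1]$.

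For $n=3$ we have
\[
G_3=-d^{-3}\,\partial_{z_1}\partial_{z_2}\partial_{z_3}\sum_{k_1,k_2,k_3\ge1}\Bigl\langle\prod_a\frac{p_{k_a}(t_a)}{k_az_a^{k_a}}\Bigr\rangle_c ,
\]
and only spherical diagrams matter in (\ref{G3}). We count them as in \cite{IS}. The relative orientations of the vertices give the factor $4$. A spherical map with three labeled vertices has no nontrivial automorphism, so the choices of first legs cancel $k_1k_2k_3$. Self-contractions which do not separate the other two vertices dress each corner at $a$ into $G(z_a)$. After their removal, two kinds of maps remain.

In the first kind one pair of vertices, say $2,3$, is not joined. There is one map for each choice of $l\ge1$ lines $12$, $l'\ge1$ lines $13$, and $j\ge0$ nested loops at $1$ separating $2$ from $3$. A change of frames makes $U_{12}=U_{13}=1$, so all face factors are $1$. The sum is $Y_{12}Y_{31}/(1-X_{11})$.

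In the second kind all pairs are joined. No loop can then separate two vertices, and there is one map for each choice of three bundles of parallel lines. Two faces are triangles, each with factor $\tr U_{12}U_{23}U_{31}$. The others have two sides and factor $1$. The sum is $wY_{12}Y_{23}Y_{31}$. This proves (\ref{G3}).

For general $n$, choose frames with $U_{1a}=1$ and signs with $\tr U_{ab}\ge0$. Then
\[
\tr|U_{ab}-1|^2=2\bigl(1-\sqrt{w(t_1,t_a,t_b)}\bigr)\le2\max(1-w).
\]
The product $W$ around a face with $\ell$ sides thus satisfies
\[
1-\tr W=\tfrac12\tr|W-1|^2\le\ell^2\max(1-w).
\]
Each coefficient involves finitely many diagrams, all with $\chi\le2$.
\end{proof}

For $w=1$, equation (\ref{G3}) is the result of \cite{IS,VWZ}. Theorem 2 also shows that (E2) and (W3) together fix all higher wide correlators. The lower bound on $w$ involves
\begin{equation}
\gamma=\frac{K_{12}^2+K_{23}^2+K_{31}^2-1}{2K_{12}K_{23}K_{31}},
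\end{equation}
which is at most $1$ because $K$ is positive definite.

\begin{theorem}
Let $t_1,t_2,t_3$ be distinct, and assume {\rm(E2)}. If $\gamma>-\frac12$, then
\begin{equation}
w\ge\frac{1+\gamma}2\quad\text{for the GOE},\qquad w\ge\frac{1+\gamma}2-\frac1{N^2}\quad\text{for the GSE}.\label{low}
\end{equation}
For processes with {\rm(E2)} defined at these three times only, the set of possible large $N$ limits of $w$ is $[\frac{1+\gamma}2,1]$ if $\gamma>-\frac12$, and $[0,1]$ if $\gamma\le-\frac12$.
\end{theorem}

\begin{proof}
Choose frames with $U_{12}=U_{23}=1$ and $U_{31}=W$. Diagonalizing $\Ad W$ splits the covariance into $3\times3$ blocks. The block of the eigenvalue $e^{i\phi}$ has determinant $2K_{12}K_{23}K_{31}(\cos\phi-\gamma)$, and its smaller principal minors are nonnegative. So $W\in\cG$ defines a process at the three times if and only if
\begin{equation}
\cos\phi\ge\gamma\quad\text{for every eigenvalue $e^{i\phi}$ of }\Ad W .\label{adm}
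\end{equation}
Here $\Ad W$ is the symmetric square of $W$ for the GOE, and its exterior square for the GSE.

For the GOE, let $\zeta_1,\dots,\zeta_N$ be the eigenvalues of $W$. Their sum is real. For the GSE, choose one $\zeta_j$ from each of the $N$ conjugate pairs, successively, so that $|\sum\operatorname{Im}\zeta_j|\le1$. In both cases $\tr W=N^{-1}\operatorname{Re}\sum\zeta_j$, and every $\zeta_i\bar\zeta_j$ is an eigenvalue of $\Ad W$.

Suppose $\gamma=\cos\phi_0$ with $0\le\phi_0<2\pi/3$. By (\ref{adm}), any two $\zeta_j$ are within angle $\phi_0$. Measured from $\zeta_1$, their arguments lie in $[-\phi_0,\phi_0]$. The extreme arguments differ by at most $2\phi_0<2\pi-\phi_0$, hence by at most $\phi_0$. So all $\zeta_j$ lie in one arc of length $\phi_0$, and
\[
\Bigl|N^{-1}\sum\zeta_j\Bigr|^2\ge\cos^2(\phi_0/2)=\frac{1+\gamma}2 .
\]
This gives (\ref{low}).

For sharpness, fix $L=-L^*\in\cA$ with eigenvalues $\pm i$, apart from one zero if $d$ is odd. For $0\le\theta\le\phi_0/2$ the matrix $W=e^{\theta L}$ satisfies (\ref{adm}), and $w\to\cos^2\theta$. If $\gamma\le-\frac12$, every $W$ with $W^3=1$ satisfies (\ref{adm}). Giving each of the eigenvalues $e^{\pm2\pi i/3}$ the limiting proportion $p\in[0,\frac13]$, we get $w\to(1-3p)^2$.
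\end{proof}

Thus the optimal bound jumps from $1/4$ to $0$ at $\gamma=-1/2$.

\paragraph{Dependence on the time factor}
On the whole time axis, positivity of the covariance is more restrictive. The function $K$ is infinitely divisible when
\begin{equation}
u(t)=ct^2+\int_0^\infty(1-\cos\omega t)\,\Pi(d\omega),\label{LK}
\end{equation}
where $c\ge0$ and $\Pi$ is a positive measure on $(0,\infty)$ with $\int\min(1,\omega^2)\,\Pi(d\omega)<\infty$. This class includes $u=|t|^\alpha$ for $0<\alpha\le2$.

\begin{theorem}
Let $u$ have the form {\rm(\ref{LK})} with $\Pi\ne0$. There are stationary processes on $\mathbb R$ which satisfy {\rm(E2)} for every $N\ge3$, but which violate {\rm(W3)} and are not asymptotically standard.
\end{theorem}

\begin{proof}
With $L$ as above, put
\[
\vartheta(t)=\int_0^\infty(\sin\omega t-\omega t\,1_{\omega<1})\,\Pi(d\omega),\qquad U_{st}=\exp\bigl(\tfrac12\vartheta(s-t)L\bigr).
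\]
In an eigenbasis of $\xi\mapsto[L,\xi]$, the kernel (\ref{link}) splits into the functions $e^{-u+i\lambda\vartheta}$ with $\lambda\in\{0,\pm\frac12,\pm1\}$. Each is an infinitely divisible characteristic function. Its L\'evy measure is $\frac{1+\lambda}2\Pi$ on the positive axis and the reflection of $\frac{1-\lambda}2\Pi$ on the negative axis. So the kernel is positive definite and defines a stationary process with (E2). For this process
\[
w\to\cos^2(\Theta/2),\qquad\Theta=\vartheta(t_1-t_2)+\vartheta(t_2-t_3)+\vartheta(t_3-t_1).
\]
If $\Theta$ vanished identically, $\vartheta$ would be linear. The laws for $\lambda=0$ and $\lambda=1$ would then be translates of each other, although their L\'evy measures differ. Since $\Theta$ is continuous and vanishes at equal times, $\cos^2(\Theta/2)<1$ for some triple. There (W3) fails by Theorem 2. By (\ref{trAd}), the second relation of (\ref{two}) fails too, and this excludes (\ref{AS}).
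\end{proof}

For $u=m|t|$ we have $\Pi=(2m/\pi)\,\omega^{-2}d\omega$, and $\vartheta=-(2m/\pi)\,t\log|t|$ up to a linear term. Three times with successive gaps $x,y$ give
\begin{equation}
w\to\cos^2\Bigl(\frac m\pi\bigl[(x+y)\log(x+y)-x\log x-y\log y\bigr]\Bigr).
\end{equation}
At $x=y=\pi^2/(4m\log2)$ the first term of (\ref{F}) disappears altogether.

The remaining case $\Pi=0$ is rigid, even without stationarity. This rests on the following lemma.

\begin{lemma}
Let $\cM$ be a von Neumann algebra with a faithful normal semifinite trace $\tau$. Let $P_t\in\cM$ be projections, indexed by a dense set of real times, with $\tau(P_sP_t)=e^{-(s-t)^2}$. Then the operators $V_{st}=e^{(s-t)^2/2}P_sP_t$ satisfy $V_{qs}V_{st}=V_{qt}$ for all $q,s,t$.
\end{lemma}

\begin{proof}
Write $z=x+iy$. We use Hardy's argument in this form.

\smallskip
\noindent(H) \emph{A subharmonic function $h$ on $\mathbb C$, with $h\le M$ on $\mathbb R$ and $h\le M+cx^2$ everywhere, is constant.}
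\smallskip

\noindent Indeed, for $\delta>0$ we have $h-\delta xy\le M$ on the boundary of the sector $0\le\delta y\le cx$. Its opening is less than $\pi/2$, so the Phragm\'en--Lindel\"of principle gives the same bound inside. Let $\delta\to0$, repeat in the other quadrants, and apply Liouville's theorem.

\emph{Step 1: complex times.} The vectors $\psi_z=e^{-z^2}\bigl((\sqrt2z)^j/\sqrt{j!}\bigr)_{j\ge0}$ depend analytically on $z$. At the given times they span a dense subspace of $\ell^2$ and have inner products $e^{-(s-t)^2}$. So $\psi_t\mapsto P_t$ extends to an isometry into $L^2(\cM,\tau)$. The image $P_z$ of $\psi_z$ is entire, and $\|P_z\|_2=e^{2y^2}$. By the identity theorem,
\[
P_z^*=P_{\bar z},\qquad P_z^2=P_z,\qquad\tau(P_zP_{z'})=e^{-(z-z')^2}.
\]
In particular $P_z\in L^1$, and $P_x$ is a projection for every real $x$. The range projection $e$ of $P_z$ satisfies $P_ze=e$ and $eP_z=P_z$. Hence $\tau(e)=\tau(P_z)=1$.

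\emph{Step 2: $V_{st}V_{ts}=P_s$.} Fix a real $a$ and put $T(z)=e^{4z^2}P_{a-z}P_{a+z}$. This function is entire with values in $L^1$. We have $\|T(z)\|_1\le e^{4x^2}$, and the support of $|T(z)|$ has trace at most $1$. Jensen's inequality gives
\begin{equation}
\tau\log(1+|T(z)|)\le\log2+4x^2 .\label{jen}
\end{equation}
Choose polynomials $T_j(z)$ converging to $T(z)$ in $L^1$ locally uniformly, with $T_j(0)=P_a$, whose coefficients are bounded and have supports of finite trace. Put
\[
h_j(z)=\tau\log|1+T_j(z)|-\log2,\qquad h_j(0)=0 .
\]
We use three standard properties of the Fuglede--Kadison determinant $\exp\tau\log|\cdot|$. It is multiplicative \cite{FK}. Its logarithm is subharmonic along analytic families of bounded operators in a finite algebra \cite{Br}, so $h_j$ is subharmonic. Finally, the singular value inequalities of \cite{FaK} give
\begin{equation}
\tau\log|1+S|\le\tau\log(1+|S|)\le\tau\log(1+|S'|)+\|S-S'\|_1 .\label{det}
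\end{equation}
By (\ref{jen}) and (\ref{det}), $h_j\le4x^2+o(1)$ locally uniformly.

For real $z=x$ put $P=P_{a-x}$, $Q=P_{a+x}$ and $\rho=e^{4x^2}$. Then
\[
1+T(x)=\bigl(1+\rho PQ(1-P)\bigr)(1+\rho PQP).
\]
The first factor is the exponential of a traceless operator of square zero, so its determinant is $1$. The inverse of the product has norm at most $1+\rho$. Multiplicativity and (\ref{det}) with $S'=0$ now give, locally uniformly on $\mathbb R$,
\[
h_j(x)\le\varphi(x)+o(1),\qquad\varphi(x)=\tau\log(1+\rho PQP)-\log2 .
\]
The function $\varphi$ is continuous. Since $\tau(\rho PQP)=\tau(P)=1$, Jensen's inequality gives $\varphi(x)\le0$, with equality only if $\rho PQP=P$.

Let $h$ be the upper semicontinuous regularization of $\limsup h_j$. It is subharmonic, because the $h_j$ are locally uniformly bounded above \cite{Ra}. We have $h\le4x^2$ and $h(0)\ge0$. The two constants theorem, applied to $h_j$ in small half discs on both sides of the real axis, gives $h\le\varphi\le0$ on $\mathbb R$. By (H), $h\equiv0$, and so $\varphi\equiv0$. Since $a$ was arbitrary,
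\begin{equation}
P_sP_tP_s=e^{-(s-t)^2}P_s\qquad(s,t\in\mathbb R).\label{iso}
\end{equation}
Thus $V_{st}$ maps the range of $P_t$ isometrically onto that of $P_s$, with inverse $V_{ts}$.

\emph{Step 3: loops.} Analytic continuation of (\ref{iso}) in $L^1$ gives $P_zSP_z=\tau(P_zS)P_z$ for $S=P_t$. This relation is linear in $S$ and survives $L^2$ limits, because multiplication is continuous in measure. Taking $S=P_{\bar z}$ gives $P_zP_z^*P_z=e^{4y^2}P_z$. Hence $P_z$ is bounded, with $\|P_z\|\le e^{2y^2}$.

For real $a,b$ consider the entire function
\[
g(z)=e^{8z^2+(b-a)^2}\,\tau(P_{a-z}P_{a+z}P_{b-z}P_{b+z}).
\]
The trace is at most $e^{8y^2}$ in modulus, so $\log|g|\le(b-a)^2+8x^2$. On the real axis,
\[
g(x)=\tau\bigl(V_{a-x,a+x}\,V_{a+x,b-x}\,V_{b-x,b+x}\,V_{b+x,a-x}\bigr).
\]
This is the trace of a unitary on the range of $P_{a-x}$. So $|g(x)|\le1$, and $g(0)=1$. By (H), $g\equiv1$, and that unitary is the identity. In other words,
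\[
V_{st}=V_{s,s+\eta}\,V_{s+\eta,t-\eta}\,V_{t-\eta,t}\qquad\text{for all real }s,t,\eta .
\]
By induction on $n$ in steps of two, $V_{s,s+n\eta}$ is the ordered product of the $V_{s+(j-1)\eta,\,s+j\eta}$ for $1\le j\le n$. The claim follows for three times in a common arithmetic progression. Such triples are dense, and continuity in $L^2$ finishes the proof.
\end{proof}

\begin{theorem}
Let $u(t)=ct^2$ with $c>0$. Every sequence of processes on $\mathbb R$ satisfying {\rm(W2)} is asymptotically standard. Every process on $\mathbb R$ satisfying {\rm(E2)} has the law of $R_tH^0(t)R_t^{-1}$, with $H^0$ standard and deterministic $R_t\in\cG$.
\end{theorem}

\begin{proof}
Rescale time so that $K^2=e^{-t^2}$. Enumerate a countable dense set of times containing any three given ones. Gram--Schmidt orthogonalization gives $C_{st}=\Gamma_s^*\Gamma_t$, where $\Gamma_t$ is a column of $D\times D$ blocks, and only the first $j$ blocks can be nonzero for the $j$th time. The blocks are contractions. They therefore define elements of the tracial ultraproduct $\cM_0$ of the algebras $(M_D(\mathbb C),\tau)$ along any free ultrafilter.

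The $P_t=\Gamma_t\Gamma_t^*$ are projections in $\cM_0\,\bar\otimes\,B(\ell^2)$, and
\[
\tau(P_{t_1}\cdots P_{t_n})=\lim\tau(C_{12}\cdots C_{n1}).
\]
By (\ref{mom}) they satisfy the hypothesis of the Lemma. Since the ultrafilter is arbitrary, we conclude that
\[
\tau\bigl((C^*C)^2\bigr)\to k^4,\qquad\tau(C_{12}C_{23}C_{31})\to K_{12}K_{23}K_{31}.
\]
By Proposition 1 and (\ref{trAd}), the first trace equals $k^4\bigl(\tr(A^*A)^2\bigr)^2+o(1)$. So both relations (\ref{two}) hold. The last part of the proof of Theorem 1 gives (\ref{AS}).

Under (E2), use $\cM_0=M_D(\mathbb C)$ at fixed $N$. The Lemma and (\ref{link}) give $\tau(\Ad(U_{0s}U_{st}U_{t0}))=1$. An orthogonal operator of normalized trace $1$ is the identity. Hence $\Ad U_{st}=\Ad(R_sR_t^{-1})$ with $R_t=U_{t0}$.
\end{proof}

To sum up, among Gaussian processes with GOE or GSE marginals, the two formulas of \cite{IS} identify the process in the sense of (\ref{AS}). For infinitely divisible $K$, two levels are enough when $u$ is quadratic, and three are needed otherwise. We have not determined for which other $K$ two levels are enough. The bound (\ref{low}) holds on the whole time axis, but Theorem 5 shows that it need not be attained there.

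\end{document}
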